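# OPAQUE BRACKETINGS: STAR-FREENESS IS UNDECIDABLE ON WELL-FORMED STRINGS WITH TWO KINDS OF BRACKETS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The acquisition model of Crespi-Reghizzi (1) rests on three assumptions:

(i) sentences are presented together with their brackets;

(ii) a constituent can be named by a bounded summary of its bracketed string, called its profile;

(iii) what such names fail to capture is of little account.

The evidence for (iii) is an example in which naming fails because the grammar counts modulo two. A general description of the failures is left open in (1). That example began a long search for a theory of noncounting structured languages, on the pattern of the following result (2)(3).

**Theorem 1** - A regular set is star-free iff it is definable in first-order logic with order, iff it is recognized by a finite aperiodic monoid (one in which $s^n=s^{n+1}$ for all $s$ and some $n$). This property is decidable.

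This paper answers the open question. It then shows that the decidability in Theorem 1 is lost on well-formed strings of typed brackets. The results are these.

a) We characterize the languages for which no profile made of the first $k$ and last $k$ symbols suffices. The test is polynomial in the size of the reduced grammar (Theorem 3).

b) Our main result strengthens the Chomsky–Schützenberger theorem (4). The derivations of any $\varepsilon$-free context-free language can be written as the well-formed members of a local set of bracket strings, in a way that hides them from finite automata. For any given automaton, every derivation has a representation on which the behaviour of the automaton depends only on the terminal string (Theorem 4).

c) Separation problems for context-free languages thereby become definability problems for parenthesis languages (Theorem 5). In particular, it is undecidable whether a given regular set over two kinds of brackets agrees with a star-free set on the well-formed strings. For grammars with typed brackets in the simplest class of (1), definability is undecidable for every class between two-variable logic and the regular sets (Theorem 6).

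d) It is undecidable whether a grammar can be learned with a finite-state profile that does not count, even when a profile that counts is given (Theorem 7).

A decidable noncounting property of parenthesis languages was introduced in (5), and holds for the grammars of (1). It concerns iterated tree contexts, and does not imply first-order definability even on trees (6). We are concerned with definability on the string.

Whether a finite automaton can recognize a language among the well-formed strings is a question of Segoufin and Vianu (7)(8). It is decidable when any closing bracket may match any opening one (9). For XML documents it was recently proved undecidable, by way of equations in finite groups (10). Thus the case of all regular sets in Theorem 6 is not new, although our proof is different. To our knowledge the star-free case was open. We prove it on instances for which a suitable finite automaton is supplied.

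The closest work is that of Kopczyński (11), who proved that separating two parenthesis languages by a regular or first-order set is undecidable. We borrow his device of repeating brackets until they become idempotent. In his instances the union of the two languages need not be recognizable among the well-formed strings, so the argument does not reach definability. Our construction removes this obstacle.

We now fix the terminology. The parenthesis grammar of $G$ encloses each right part in $[$ and $]$, renaming productions excepted. Let $L$ be the language it generates. A *constituent* is a factor $[y]$ of a sentence of $L$ whose two outer brackets match. Two constituents are *congruent* if replacing one by the other never affects membership in $L$.

The *$k$-profile* of $[y]$ consists of the first $k$ and last $k$ symbols of $y$, padded if $y$ is shorter. A grammar is *$k$-d.h.* ($k$-distinct and $k$-homogeneous) if each nonterminal derives constituents of a single $k$-profile, and different nonterminals have different profiles. A start symbol with only renaming productions is exempt. In (1) the profiles of right parts are sets, but homogeneity forces these to be singletons, by induction on $k$.

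We shall also need the following result of Szymanski and Williams (12); see also (13). The "first $N$ letters" of a shorter string are the whole string.

**Theorem 2** - From a deterministic Turing machine one can construct $\varepsilon$-free context-free languages $K_1,K_2$ with these properties.

(i) If the machine halts, there is $N$ such that no string of $K_1$ has the same first $N$ letters as a string of $K_2$.

(ii) Otherwise, every homomorphism into a finite monoid takes the same value on some string of $K_1$ and some string of $K_2$.

*Proof* - Consider lists $c_1;c_2^R;\dots;c_{2m-1};c_{2m}^R;$ of configurations, where $m\ge1$, $c_1$ is initial and $R$ denotes reversal. In $K_1$ each $c_{2i}$ is the successor of $c_{2i-1}$, and the list is followed by $a^m$. In $K_2$ each $c_{2i+1}$ is the successor of $c_{2i}$, and the list is followed by $a^{2m}$.

The initial blocks shared by a string of $K_1$ and a string of $K_2$ follow the true computation. After them, either one string continues with the next true configuration and the other does not, or one continues with its tail of $a$'s and the other does not match that tail. If the machine halts, the first difference therefore occurs within a bounded distance.

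If it does not halt, take the first $2m$ true configurations, with $m$ chosen so that the value of $a^m$ is idempotent. ∎

## 2. A CHARACTERIZATION OF THE k-d.h. LANGUAGES

Call *finite-state profile* any homomorphism $\varphi$ from bracketed strings into a finite monoid. The $k$-profile is a special case: record the first and last $k+1$ symbols of the string. We say that $\varphi$ is *adequate* for $L$ if constituents of equal value are congruent.

The algorithm of (1) can be run with any such $\varphi$, and converges to the following grammar $G_\varphi$. The nonterminals are the values of the constituents. Each constituent $[t_1\dots t_r]$, where every $t_i$ is a terminal or a constituent, contributes a production from its own value to the string obtained by replacing each constituent $t_i$ with $\varphi(t_i)$. The start symbol is renamed to the values of the sentences.

**Lemma 1** - The parenthesis grammar of $G_\varphi$ generates $L$ iff $\varphi$ is adequate. Moreover, $L$ has a $k$-d.h. grammar iff the $k$-profile is adequate.

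*Proof* - In $G_\varphi$ each constituent is derived from its value, and a nonterminal derives only strings having that value. So if $G_\varphi$ generates $L$, constituents of equal value can be exchanged. The same holds in any $k$-d.h. grammar for $L$.

Conversely, let $\varphi$ be adequate. By induction on derivations, every string derived from a nonterminal is a constituent: it arises from the constituent that contributed the first production, by replacing subconstituents with congruent ones. A constituent having the value of a sentence is then itself a sentence. For the $k$-profile, $G_\varphi$ is $k$-d.h. ∎

The congruence classes are the nonterminals of the *reduced grammar* of $L$, which is computable (14). Each nonterminal derives exactly its class. An *end pair* of a class $A$ is a pair $(x,y)$ of nonempty strings such that $xsy\in A$ for some $s$. Displaying the unmatched brackets, write

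$$x=[x_1[x_2\dots[x_i,\qquad y=y_j]\dots y_2]y_1].$$

Replace the maximal constituents in each $x_l$ and $y_l$ by their classes, obtaining $\sigma_l$ and $\tau_l$. The *code* of $(x,y)$ is the sequence $(\sigma_1,\tau_1)(\sigma_2,\tau_2)\dots$, in which the shorter side is completed with dashes.

Codes are read by a nondeterministic finite automaton. Its states are the nonterminals and the pairs $(B,C)$ whose components are nonterminals or dashes. The final state is $(-,-)$. In the productions below a dash stands for nothing, and $\gamma,\gamma'$ are arbitrary. On the letter $(\sigma,\tau)$ the automaton moves:

1. from $A$ to $B$, if $A\to\sigma B\tau$ is a production;
2. from $A$ to $(B,C)$, if $A\to\sigma B\gamma C\tau$ is a production;
3. from $(B,C)\ne(-,-)$ to $(B',C')$, if both sides permit it. The left side does so if $B\to\sigma B'\gamma$ is a production or $B=B'=\sigma=-$. The right side does so if $C\to\gamma'C'\tau$ is a production or $C=C'=\tau=-$.

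State $A$ means that the next displayed brackets of $x$ and $y$ match each other and delimit a constituent of class $A$. State $(B,C)$ means that they belong to disjoint constituents of classes $B$ and $C$, a dash marking an exhausted side.

Following these constituents downwards shows that the code of an end pair of $A$ is accepted from $A$. Conversely, an accepting run on the code of $(x,y)$ lists productions from which a string $xsy\in A$ can be assembled.

Form the product of this automaton with itself, both components reading the same code. A transition of the product on $(\sigma,\tau)$ is *left-long* if $\sigma$ is not a dash, and either the transition lies on a cycle or $\sigma$ contains an infinite class. *Right-long* is defined likewise from $\tau$.

**Theorem 3** - For a parenthesis language $L$ the following are equivalent.

(i) $L$ has no $k$-d.h. grammar, for any $k$.

(ii) Two different classes have common end pairs $(x,y)$ with $x$ and $y$ both arbitrarily long.

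(iii) In the product, some path from a pair of different nonterminals to the pair of final states contains a left-long and a right-long transition.

Condition (iii) can be tested in time polynomial in the size of the reduced grammar.

*Proof* - A common end pair with $|x|,|y|>k$ gives noncongruent constituents of equal $k$-profile. Conversely, two different constituents of equal $2k$-profile have interiors of length at least $2k$. Their first and last $k+1$ symbols then form a common end pair. There are finitely many classes, so Lemma 1 shows that (i) and (ii) are equivalent.

If (iii) holds, we obtain (ii) by repeating the cycles, or by choosing long members of the infinite classes.

Now take a path without a left-long transition. Those of its transitions in which $\sigma$ is not a dash have pairwise different sources, so their number is bounded. Each stands for a string of bounded length. Hence $|x|$ is bounded, and the same argument applies on the right. So (ii) implies (iii).

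The product has polynomial size, and (iii) is a reachability test. ∎

**Example**

Consider $S\to dA\mid eB$, $\ A\to aAa\mid b$, $\ B\to aBa\mid c$. The product has a loop at $(A,B)$ on the letter $(a,a)$, which is both left-long and right-long. So the language has no $k$-d.h. grammar, although nothing is counted.

The example suggests using richer profiles, while still excluding those that count. The following sections show that no analogue of Theorem 3 then exists.

## 3. A CONSTRUCTION WHICH HIDES DERIVATIONS

A *tag alphabet* consists of opening and closing tags, each having a *type*. Several tags may share a type. We write $t$ for an opening tag of type $t$, and $\bar t$ for a closing one.

Read an opening tag as pushing its type onto a stack, and a closing tag as popping it. A string is *well formed* if every pop finds its own type on top, and the stack starts and ends empty. Let $W$ be the set of well-formed strings. Let $W_2$ be the set of *binary* ones: those which form a single tree of matched pairs, with at most two children at each node.

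A set of strings is *local* if it is specified by the permitted first letters, last letters and adjacent pairs of letters. A regular expression in which no letter occurs twice denotes a local set (15). Here $t^+$ counts as one occurrence of $t$.

Let $G$ be a grammar with start symbol $S$, whose productions have the forms $A\to BC$, $A\to B$ with $B\ne A$, and $A\to a$. Add the *trivial* productions $A\to A$.

The types are the terminals, the nonterminals $A$, their primed copies $A'$, and four markers $\bot,\dashv,\diamond,\#$. Each production has a set of *production words*:

$$\begin{aligned}
A\to BC:&\quad A'^+\ \diamond\ \#^+C^+\ \#^+B^+\dashv\\
A\to B:&\quad A'^+\ \diamond\ \#^+B^+\dashv\\
A\to a:&\quad A'^+\ \diamond\ a^+\dashv
\end{aligned}$$

These are strings of opening tags, so the right end of a word becomes the top of the stack. We define two sets of moves.

- $X$ consists of all production words, and of the single closing tags of every type except $\bot$.
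- $Y$ consists of the strings $\overline{A'}^{\,+}\,\bar\bot\,\bar A^+$ for all $A$, and of the single opening tags of the types $A$, $A'$ and $\bot$.

From these we form two kinds of *step* and the set $P_0$:

$$\begin{aligned}
\mathrm{OPEN}&=\bot\ X^*\ \overline{\dashv}\ \Big(\varepsilon\cup\bigcup_a \bar a\,\bar a^*\Big),\\
\mathrm{CLOSE}&=\bar\diamond\ Y^*\ \overline{\#}^{\,+},\\
P_0&=\#^+S^+\,(\mathrm{OPEN}\cup\mathrm{CLOSE})^*.
\end{aligned}$$

Every occurrence of a letter in the full expression for $P_0$ is taken to be a separate tag. Thus $P_0$ is local, and each of its strings splits uniquely into steps and moves.

The homomorphism $h$ maps the first tag of each tail $\bar a\,\bar a^*$ to $a$, and erases all other tags. A production is *executed* when a $\diamond$ from one of its words is matched with the tag $\bar\diamond$ that begins a CLOSE step. Executions are ordered by their opening tags.

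**Example**

The derivation $S\Rightarrow a$ is represented by

$$\#\,S\quad \bot\,S'\diamond a\dashv\ \overline{\dashv}\ \bar a\quad \bar\diamond\ \overline{S'}\,\bar\bot\,\bar S\ \overline{\#}.$$

The OPEN step pushes a production. The CLOSE step checks that its left part agrees with the goal $S$ lying under $\bot$. This particular string displays the production openly. The single-tag moves of $X$ and $Y$ will allow detours that conceal it.

**Lemma 2** - In any $z\in P_0\cap W$, the executed productions form a leftmost derivation of $h(z)$ from $S$.

*Proof* - Suppose that a symbol $A'$ is on the stack at the end of the $X^*$ part of some step. Every later $X^*$ part works above its own $\bot$, which it cannot pop. So this $A'$ must eventually be removed by a move $\overline{A'}^{\,+}\bar\bot\bar A^+$. Therefore:

$(*)$ the symbol directly beneath it is $A'$ or $\bot$, and in the latter case the symbol beneath that $\bot$ is $A$.

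Consider an OPEN step. Its $X^*$ part leaves above $\bot$ a concatenation of prefixes of production words. The next tag pops $\dashv$, so the last prefix is a complete word, for some production $A\to\gamma$.

Every nonempty prefix begins with a primed symbol, and a prefix ending in $A'$ is a power of $A'$. By $(*)$, applied from the top downwards, the earlier prefixes are powers of $A'$. Hence exactly one word for $A\to\gamma$ lies above $\bot$. By $(*)$ again, the step began with $A$ on top.

Thus an OPEN step begins with a nonterminal on top, a CLOSE step begins with $\diamond$ on top, and $z$ ends with an empty stack. No step can therefore leave a terminal or $\#$ on top. It follows that the tail $\bar a\,\bar a^*$ is present exactly when $\gamma=a$, and then removes all copies of $a$. It also follows that a CLOSE step removes an entire run of $\#$.

We claim that between steps the stack is a concatenation of *pending* blocks $\#^+A^+$ and *expanded* blocks $\#^+A^+\bot A'^+\diamond$. This holds before the first step, when there is one pending block, for $S$.

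An OPEN step turns the top block from pending to expanded. It then either contributes the terminal $\gamma$ to $h(z)$, or adds pending blocks for the nonterminals of $\gamma$, with the leftmost on top.

A CLOSE step begins on an expanded block. The moves of $Y$ neither push nor pop $\#$. So when the step pops $\#$, everything above the $\#$'s of that block has been removed, and nothing below them has been touched. The step thus deletes exactly that block. This proves the claim.

Read the pending blocks from the top down, and prefix the terminals contributed so far. The resulting string starts as $S$ and ends as $h(z)$. Each OPEN step applies its production to the leftmost nonterminal, and CLOSE steps change nothing.

Finally, the $\diamond$ left by an OPEN step can be removed only by the first tag of a CLOSE step. Every other $\diamond$ is removed inside its own $X^*$ part. So the executed productions are exactly those applied. ∎

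The next lemma uses two standard facts about finite monoids. The minimal ideal of a finite monoid $N$ contains an idempotent $E$, and $ENE$ is then a group with identity $E$. If a product of elements of a finite monoid is invertible, then so is each factor.

**Lemma 3** - Let $\varphi$ be a homomorphism from tag strings into a finite monoid $M$. There are a tag string $u$, and a homomorphism $\theta$ from terminal strings to tag strings, with the following property. Every leftmost derivation in $G$ of a string $x$ is executed, apart from trivial productions, by some $z\in P_0\cap W$ with $\varphi(z)=\varphi(u\,\theta(x))$.

*Proof* - Choose $n\ge1$ such that every $n$-th power in $M$ is idempotent. We use only those production words in which each run marked ${}^+$ has length $n$.

*Hiding the production in an OPEN step.* Let $N=\varphi(X^*\cap W)$, a submonoid of $M$. Choose $e\in X^*\cap W$ such that $E=\varphi(e)$ is an idempotent in the minimal ideal of $N$. For $v\in X$ put $\langle v\rangle=E\varphi(v)E$. This is an element of the monoid $EME$, whose identity is $E$.

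Let $w$ be a production word, with types $t_1\dots t_r$. Using the single closing tags of $X$, form

$$d=e\,w\,e\,\bar t_r\,e\cdots e\,\bar t_1\,e .$$

This string is in $X^*\cap W$, and its value lies in the group $ENE$. That value is $\langle w\rangle T$, where $T=\langle\bar t_r\rangle\cdots\langle\bar t_1\rangle$. Hence $\langle w\rangle$ and all the $\langle\bar t_i\rangle$ are invertible in $EME$.

The $n$-th power of an invertible element is $E$. So every run of length $n$ drops out of $T$, leaving

$$T=\langle\overline{\dashv}\rangle\langle\bar\diamond\rangle .$$

This element does not depend on the production.

Now consider the string $d^{\,n-1}e\,w\,e\in X^*$. Its net effect on the stack is to push $w$. Its value is

$$(\langle w\rangle T)^{-1}\langle w\rangle=T^{-1}.$$

Thus every production can be applied by an OPEN step whose value, disregarding the tail, is the same for all productions. Fix one such step without its tail, and call it $F$.

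*Hiding the nonterminal in a CLOSE step.* Choose $e'\in Y^*\cap W$ in the same way for $Y$, and define $\langle\cdot\rangle$ from $\varphi(e')$.

Let $v=\overline{A'}^{\,n}\bar\bot\bar A^n$, and let $t_1\dots t_r=A^n\bot A'^n$, written with the single opening tags of $Y$. The string

$$d'=e'\,t_1\,e'\cdots e'\,t_r\,e'\,v\,e'$$

is in $Y^*\cap W$. As before, all factors of its value are invertible and the runs drop out. So its value is $\langle\bot\rangle\langle v\rangle$.

The string $e'\,v\,e'\,d'^{\,n-1}$ has the same effect on the stack as $v$. Its value is

$$\langle v\rangle\big(\langle\bot\rangle\langle v\rangle\big)^{-1}=\langle\bot\rangle^{-1}.$$

Thus every block $\#^nA^n\bot A'^n\diamond$ can be deleted by a CLOSE step whose value does not depend on $A$. Fix one such step, and call it $H$.

*Hiding the shape of the tree.* In the derivation tree, insert $n-1$ trivial productions above every application of a production. Let $z$ be $u=\#^nS^n$ followed by a depth-first traversal of the enlarged tree. The traversal makes one of the above OPEN steps on entering a node, and one of the above CLOSE steps on leaving it. Terminal productions use tails of length $n$.

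Then $z\in P_0\cap W$, and $z$ executes the enlarged derivation. Between two consecutive tails there is a positive multiple of $n$ CLOSE steps, followed by a positive multiple of $n$ OPEN steps. Before the first tail there are only OPEN steps, and after the last only CLOSE steps, again in positive multiples of $n$.

Since $\varphi(F)^n$ and $\varphi(H)^n$ are idempotent, we obtain $\varphi(z)=\varphi(u\,\theta(x))$, where

$$\theta(a)=F^n\,\bar a\,\bar a^{\,n-1}\,H^n .\qquad ∎$$

The detours give some nodes many children. To stay within ordinary parenthesis grammars we must restore bounded branching. This is the last step in the proof of our main result.

**Theorem 4** - Let $G$ be a grammar of the above form. One can construct in polynomial time a tag alphabet, a local set $P$, a homomorphism $h$ sending each tag to a terminal or to $\varepsilon$, and a partial map from pairs of tags to productions of $G$, such that the following hold.

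(i) For $z\in P\cap W$, the images of the matched pairs of $z$, in order of opening, form a leftmost derivation $\delta(z)$ of $h(z)$.

(ii) For every homomorphism $\varphi$ from tag strings into a finite monoid, there are a string $u$ and a homomorphism $\theta$ such that each leftmost derivation of each $x\in L(G)$ equals $\delta(z)$ for some $z\in P\cap W_2$ with

$$\varphi(z)=\varphi(u\,\theta(x)).$$

*Proof* - For each tag $\alpha$ of $P_0$ add a tag $\alpha^\circ$, which is opening or closing as $\alpha$ is. All the added tags have one new type, and $h$ erases them.

In the expression for $P_0$, replace each opening tag $\alpha$ by $(\alpha^\circ)^*\alpha$, and each closing tag $\omega$ by $\omega(\omega^\circ)^*$. No letter occurs twice, so the resulting set $P$ is local. The partial map takes each pair that executes a nontrivial production to that production.

Erasing the new tags from $z\in P\cap W$ gives a string of $P_0\cap W$, and preserves the matching of the old tags. So (i) follows from Lemma 2.

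For (ii), choose $n$ as in Lemma 3. Let $\rho$ be the homomorphism with $\rho(\alpha)=(\alpha^\circ)^n\alpha$ on opening tags and $\rho(\omega)=\omega(\omega^\circ)^n$ on closing tags.

For a well-formed $z$ over the old tags, we define $\beta(z)$ recursively, with $\beta(\varepsilon)=\varepsilon$. Let $\alpha$ and $\omega$ be the first and last tags of $z$.

- If they match each other, write $z=\alpha y\omega$ and put $\beta(z)=(\alpha^\circ)^n\,\alpha\,\beta(y)\,\omega\,(\omega^\circ)^n$.
- Otherwise write $z=z_1z_2$, where $z_1$ is the first tree of $z$, and put $\beta(z)=(\alpha^\circ)^n\,\beta(z_1)\,\beta(z_2)\,(\omega^\circ)^n$.

For nonempty $z$, the string $\beta(z)$ is binary. It differs from $\rho(z)$ only in that runs of $n$ new tags are lengthened to multiples of $n$. Hence $\varphi(\beta(z))=\varphi(\rho(z))$, and $\beta(z)\in P$ whenever $z\in P_0$.

Now apply Lemma 3 to $\varphi\circ\rho$. Replace the resulting $z$, $u$ and $\theta$ by $\beta(z)$, $\rho(u)$ and $\rho\circ\theta$. ∎

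## 4. THE NEED FOR COUNTING IS UNDECIDABLE

A *grammar over tags* has productions of the forms

$$A\to\alpha\omega,\qquad A\to\alpha B\omega,\qquad A\to\alpha BC\omega,$$

together with renamings of the start symbol. Here $\alpha$ and $\omega$ are an opening and a closing tag of the same type. We regard $[\alpha$ and $\omega]$ as single symbols, so the parenthesis language $L$ is a subset of $W_2$.

A *validator* for $L$ is a set $R$ with $R\cap W_2=L$. Validators *relative to $W$* are defined in the same way. A set *separates* $K_1$ from $K_2$ if it contains $K_1$ and is disjoint from $K_2$.

Let $K_1,K_2$ be $\varepsilon$-free context-free languages. Take grammars for them in Chomsky normal form, with disjoint nonterminals and start symbols $S_1,S_2$. Join them by $S\to S_1\mid S_2$, and apply Theorem 4.

Let $Z_i$ be the set of $z\in P\cap W$ for which $\delta(z)$ begins with $S\to S_i$. Then

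$$P\cap W=Z_1\cup Z_2,\qquad Z_1\cap Z_2=\emptyset,\qquad h(Z_i)=K_i .$$

**Lemma 4** - Each set $Z_i\cap W_2$ is generated by a 1-d.h. grammar over tags, which can be constructed in polynomial time.

*Proof* - A string of $P\cap W$ is in $Z_1$ iff none of its matched pairs is mapped to $S\to S_2$. Take one nonterminal $\langle\alpha;\omega\rangle$ for every pair of an opening and a closing tag of equal type that is not so mapped.

Give it all right parts $\alpha\omega$, $\alpha B\omega$ and $\alpha BC\omega$ whose adjacent tags are permitted in $P$. The first and last tags of $B$ and $C$ are known from their names. Rename the start symbol to those $\langle\alpha;\omega\rangle$ for which $\alpha$ may begin and $\omega$ may end a string of $P$. Delete useless nonterminals.

Each nonterminal is named by its 1-profile, so the grammar is 1-d.h. The case of $Z_2$ is symmetric. ∎

**Theorem 5** - Let $\mathcal C$ be a class of regular sets that contains the local sets and is closed under intersection, left quotient by a string, and inverse homomorphism. The following are equivalent.

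(i) Some set in $\mathcal C$ separates $K_1$ from $K_2$.

(ii) $Z_1$ has a validator in $\mathcal C$ relative to $W$.

(iii) $Z_1\cap W_2$ has a validator in $\mathcal C$.

Consequently, the existence of a validator in $\mathcal C$ for a 1-d.h. grammar over tags is many-one equivalent to separation of $\varepsilon$-free context-free languages by $\mathcal C$.

*Proof* - If $K$ separates $K_1$ from $K_2$, then $P\cap h^{-1}(K)$ is a validator for $Z_1$ relative to $W$. Thus (i) implies (ii), and clearly (ii) implies (iii).

Assume (iii), with validator $R$ recognized by a homomorphism $\varphi$ into a finite monoid. Take $u$ and $\theta$ from Theorem 4, and put

$$K=\{x: u\,\theta(x)\in R\}.$$

This set belongs to $\mathcal C$. If $x\in K_i$, then $u\,\theta(x)$ has the same value as some $z\in Z_i\cap W_2$. That $z$ lies in $R$ for $i=1$ and outside $R$ for $i=2$. So $K$ separates $K_1$ from $K_2$.

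For the reduction in the other direction, a validator for $L$ is just a separator of $L$ from $W_2\setminus L$. The latter language is effectively context-free (14). ∎

The star-free sets and the regular sets both satisfy the hypothesis on $\mathcal C$.

Let $D_2$ be the set of well-formed strings over $p,\bar p,q,\bar q$. By *two-variable logic* we mean first-order logic on strings, with order and successor, restricted to two variable names.

**Theorem 6**

(a) Let $\mathcal C$ be any class of regular sets containing all those definable in two-variable logic. It is undecidable whether a 1-d.h. grammar over tags has a validator in $\mathcal C$.

(b) Given a 1-d.h. grammar over tags together with a regular validator, it is undecidable whether it has a star-free validator.

(c) Given a regular set $R$ over $p,\bar p,q,\bar q$, it is undecidable whether $R\cap D_2=R'\cap D_2$ for some star-free $R'$.

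*Proof* - (a) Take $K_1,K_2$ from Theorem 2. If the machine does not halt, they have no regular separator. By Theorem 5, $Z_1\cap W_2$ then has no regular validator.

If the machine halts, they are separated by a set $K$ whose membership depends only on the first $N$ letters. So $P\cap h^{-1}(K)$ is a validator, and we check that it is definable with two variables.

This is clear for the local set $P$. Call a position visible if $h$ does not erase its tag. A position is the $(j+1)$-th visible one iff it is visible, the $j$-th visible position precedes it, and every earlier visible position is among the first $j$. By recursion on $j$, this needs only two variables. Hence $h^{-1}(K)$ is definable as well.

(b) Let $b$ be a new letter, and use instead the languages

$$K_1'=K_1\,b\,(bb)^*,\qquad K_2'=K_2\,bb\,(bb)^*.$$

Whatever the machine does, they are separated by the parity of the number of $b$'s. So we can construct a regular validator $R_0$ for $Z_1$ relative to $W$.

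If the machine halts, they are also separated by their first $N$ letters, which is a star-free condition. Suppose it does not halt. In an aperiodic monoid, $b^m$ and $b^{m+1}$ have the same value for large $m$. By Theorem 2, every homomorphism into such a monoid therefore identifies a string of $K_1'$ with a string of $K_2'$. So there is no star-free separator.

Theorem 5 gives (b). It also gives the same statement for $Z_1$ relative to $W$.

(c) Number the tags and the types from 1. Encode the $j$-th tag, of type $i$, by

$$p\bar p\,(q\bar q)^j\,p\,q^i\quad\text{if it is opening},\qquad p\bar p\,(q\bar q)^j\,\bar q^{\,i}\,\bar p\quad\text{if it is closing}.$$

Call this homomorphism $\eta$. An opening tag now pushes the block $pq^i$, and a closing tag succeeds exactly when that block is on top. Thus $\eta^{-1}(D_2)=W$.

In an encoded string, the factor $p\bar p$ occurs exactly at the beginnings of code words. So $\eta$ is injective, and can be decoded in first-order logic by a bounded look-ahead. Hence $\eta$ maps star-free sets to star-free sets.

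Put $R=\eta(R_0)$. If a star-free $R_1$ agrees with $R_0$ on $W$, then $\eta(R_1)$ agrees with $R$ on $D_2$. If a star-free $R'$ agrees with $R$ on $D_2$, then the star-free set $\eta^{-1}(R')$ agrees with $R_0$ on $W$. So (c) follows from the form of (b) relative to $W$. ∎

We return finally to the acquisition algorithm. A profile is *noncounting* if its monoid is aperiodic. Every $k$-profile is noncounting.

**Theorem 7** - It is undecidable whether a parenthesis language has an adequate finite-state profile. It is also undecidable whether it has an adequate noncounting profile, even when an adequate finite-state profile is supplied.

*Proof* - With two new terminals $1$ and $2$, let

$$L=\{[1\,z]:z\in Z_1\cap W_2\}\ \cup\ \{[2\,z]:z\in Z_2\cap W_2\}.$$

Suppose that a homomorphism $\psi$ into a finite monoid never identifies a string of $K_1$ with a string of $K_2$. Let $\varphi$ record the 1-profile of a constituent together with the value of $\psi\circ h$, where $h$ erases the new symbols. We claim that $\varphi$ is adequate.

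Two constituents of equal value are either both sentences, and then congruent, or both strings of $W_2$ with the same first and last tags. In the second case, exchanging them inside some $z\in Z_i\cap W_2$ gives a string $z'\in P\cap W_2$ with $\psi(h(z'))=\psi(h(z))$. By the choice of $\psi$, we have $z'\in Z_i$. This proves the claim. If $\psi$ is aperiodic, so is $\varphi$.

Conversely, let $\varphi$ be adequate, and take $u$ and $\theta$ from Theorem 4. Suppose that $\varphi\circ\theta$ identifies a string of $K_1$ with a string of $K_2$. Then $\varphi$ identifies some $z_1\in Z_1\cap W_2$ with some $z_2\in Z_2\cap W_2$. These constituents are not congruent, since $[1\,z_1]\in L$ and $[1\,z_2]\notin L$. This contradicts adequacy.

Thus $L$ has an adequate finite-state profile iff $K_1,K_2$ have a regular separator. It has an adequate noncounting profile iff they have a star-free separator. The first assertion follows from Theorem 2. For the second, use $K_1',K_2'$, and obtain the supplied profile from the parity of the number of $b$'s. ∎

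## 5. CONCLUSION

For the profiles proposed in (1), the limits of the method can be described exactly and tested efficiently on the reduced grammar. No effective description exists for noncounting profiles in general, or for finite-state ones.

The grammars of Theorem 6 are 1-d.h., so the algorithm of (1) identifies them from positive examples with its smallest parameter. Yet one cannot decide whether a finite automaton needs to count in order to recognize their sentences among the well-formed strings. Nor is there a computable bound on the size of a star-free validator when one exists, since each candidate can be checked. The advantage of the algorithm lies in seeing both ends of a constituent at once. By Theorem 4, a finite automaton reading the same brackets in sequence may gain nothing from them.

Our undecidability results for validators use at least two kinds of brackets, and we have not treated the case of a single kind. Some lower bound on the class in Theorem 6(a) is necessary, because separation of context-free languages by piecewise testable sets is decidable (16). The case of locally testable validators is not settled by our argument.
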